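# Transient solutions of continuous Petri nets with priorities: a complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allamigeon, Bœuf and Gaubert defined a continuous dynamics for Petri nets with priorities. They assumed, for simplicity, that every priority place has two output transitions and that every transition has at most one priority place upstream. We study this dynamics over a fixed horizon, for nets with compatible priorities, bounded weighted degree and holding times at least 1. If the second assumption is kept, the state can be approximated within $\varepsilon$ in time polynomial in the size of the net, the number of tokens and $1/\varepsilon$. If places may have three output transitions and transitions may have two priority places upstream, then approximation within $1/3$ is EXPTIME-hard, and a perturbation of the initial marking can be amplified by a doubly exponential factor. Conversely, without either assumption, the trajectory of a net with $n$ nodes is unique, changes policy at most $2^{O(n\log n)}$ times per time unit, and can be approximated in exponential time.

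## 1. Introduction

### Context

Continuous Petri nets replace tokens by a fluid, in the hope of obtaining a model that is easier to analyze than the discrete one [DA10]. Allamigeon, Bœuf and Gaubert [ABG17] proposed such a model for the nets with priorities that arose in their study of an emergency call center [ABG15]. Its vector field is piecewise linear and discontinuous. The linear pieces are indexed by *policies*, which assign a bottleneck place to each transition.

Stationary solutions are characterized in [ABG17], but less is proved there about transient behavior. Proposition 4 of that paper gives uniqueness on an interval on which one policy is in force. Other trajectories are computed numerically. One computation is reported not to terminate, and the number of switches is suggested as the cause.

The nets of [ABG17] satisfy two restrictions, both introduced as simplifications:

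- **(R1)** every priority place has exactly two output transitions;
- **(R2)** every transition has at most one priority place upstream.

Later work on deterministic holding times requires only that the priority rules be *compatible*, meaning that their union is acyclic [ABG21, ACG24]. This generality is needed in applications: the medical call center (EMS-B) of [ABG21] has a resource pool serving three transitions, two of which also draw on a second priority pool. The continuous routing rule extends directly to compatible priorities. We ask how far the transient analysis extends with it.

### Contributions

Throughout, priorities are compatible, holding times are at least 1, and the weighted degrees are bounded by a fixed constant. The number of places and transitions is $n$, and $x(t)$ is the state at time $t$.

Our main result is a lower bound for nets that exceed each of the two restrictions by one (Section 5). With at most three output transitions per place and two upstream places per transition, approximating $x(4)$ within $1/3$ is EXPTIME-hard. Hence no polynomial-time algorithm exists, unconditionally. Moreover, a perturbation of size $\exp(-2^{\Omega(n)})$ can change $x(4)$ by a whole token. The nets involved are bounded and strongly connected. Their holding times equal 1, their valuations are 1 or 2, and no place initially holds more than 9 tokens.

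If (R2) is kept, neither phenomenon occurs, whatever the number of priority levels (Section 4). The number of policy changes can still be exponential, even in the absence of priorities.

We also prove upper bounds that need neither restriction (Section 3). Every initial state has a unique trajectory, and the number of policy changes is bounded independently of that state. This removes the hypothesis of a fixed policy from the uniqueness result of [ABG17] and excludes Zeno behavior. The worst cases on the interval $[0,4]$ are as follows.

| Priority places upstream of a transition | At most one | At most two, or unrestricted |
|---|---|---|
| Number of policy changes | from $2^{\Omega(n)}$ to $2^{O(n\log n)}$ | from $2^{\Omega(n)}$ to $2^{O(n\log n)}$ |
| Lipschitz constant of $x(0)\mapsto x(4)$ | $O(1)$ | from $\exp(2^{\Omega(n)})$ to $\exp(2^{O(n\log n)})$ |
| Approximating $x(4)$ within $1/3$, markings in unary | polynomial time | exponential time, EXPTIME-hard |

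We do not settle the complexity for nets that satisfy (R1) but not (R2).

### Related work

Recalde, Haddad and Silva [RHS10] showed that continuous Petri nets with timed transitions simulate Turing machines over an unbounded horizon. The vector field of that model is Lipschitz. For bounded degrees and rates, Euler's method therefore solves our fixed-horizon problem for it in polynomial time. Reachability in untimed continuous nets is also polynomial [FH15]. We know of no earlier hardness result for approximating a continuous Petri net at fixed horizon and fixed accuracy with bounded numerical data.

Time-bounded reachability is NEXPTIME-complete for rectangular hybrid automata with nonnegative rates [BDG+12], a model with nondeterminism, resets and an explicit discrete control. The idea of running a computation on a shrinking time scale appears in [AM98], and priorities are used to simulate machines by queueing networks in [GK09]. We take the encoding of stacks by real numbers from Siegelmann and Sontag [SS95]. The repeated folding in Proposition 7 is in the spirit of [Tel16].

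Zeno behavior has been excluded, in some cases with uniform bounds, for piecewise analytic and piecewise affine systems [Sus82, CPS06, TC11, She14]. The results for continuous piecewise affine fields do not apply here, because flows jump when a place empties. Lemma 2 combines a block version of Pólya's factorization [Pól22] with the Rolle inequality of Khovanskii and Yakovenko [KY96], whose proof we include. Proposition 1 uses the usual lexicographic argument for piecewise linear systems [IS00], and Theorem 6 uses Skorokhod's reflection formula, which is standard for priority queues [CY01]. Bœuf's thesis [Bœu17] continues the work of [ABG17]. We have not been able to consult it, and we claim no novelty for existence and uniqueness under (R1) and (R2).

## 2. Continuous dynamics with compatible priorities

### 2.1. General notation

A net has a set $\mathcal P$ of places and a set $\mathcal Q$ of transitions, and its size is $n=|\mathcal P|+|\mathcal Q|$. We write $a_{qp}\in\mathbb N$ for the valuation of the arc from $p$ to $q$, and $b_{qp}\ge0$ for that of the arc from $q$ to $p$. The corresponding $\mathcal P\times\mathcal Q$ matrices are $C^-$ and $C^+$. The upstream nodes of $q$ and $p$ form the sets $q^{\rm in}$ and $p^{\rm in}$, and we assume $q^{\rm in}\neq\emptyset$. Place $p$ has a holding time $\tau_p$.

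A place with several output transitions is a *priority place*. Since the priorities are compatible, we can number the transitions $1,\dots,|\mathcal Q|$ so that every place serves smaller numbers first.

The conflict places of [ABG17], which split their flow in fixed proportions $\mu_{qp}$, need no separate treatment. Such a place can be replaced by one copy for each output transition $q$, with marking and input valuations multiplied by $\mu_{qp}$. This is why we do not require $b_{qp}$ to be an integer.

**Standing assumption.** We fix an integer $\Delta\ge 8$. All holding times are at least 1, and all row and column sums of $C^-$ and $C^+$ are at most $\Delta$.

Every net satisfies this for some $\Delta$, after a change of time unit. Constants in $O(\cdot)$ depend only on $\Delta$. The horizon $T$ is a positive integer. We write $\|\cdot\|$ for the sup norm, $|\cdot|$ for the Euclidean norm and its operator norm, and $s^+=\max(s,0)$.

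### 2.2. Continuous dynamics and routing rule

Place $p$ contains a quantity $m_p\ge0$ of tokens being processed and a quantity $w_p\ge0$ of waiting tokens. We call $p$ *empty* if $w_p=0$. A *state* is a pair $x=(m,w)$ in which every transition has an empty upstream place.

The processing flow of $p$ is $\lambda_p=m_p/\tau_p$. The flows $f_q$ of the transitions are defined in order of priority by

$$
\sigma_{qp}=\frac1{a_{qp}}\Big(\lambda_p-\sum_{r<q}a_{rp}f_r\Big)\quad(p\in q^{\rm in}),\qquad f_q=\min_{p\in q^{\rm in},\ w_p=0}\sigma_{qp}. \tag{1}
$$

Under (R1) and (R2), these are Equations (5), (8) and (9) of [ABG17]. A *trajectory* is a locally absolutely continuous curve of states that satisfies, almost everywhere,

$$
\dot m=C^+f-\lambda,\qquad \dot w=\lambda-C^-f. \tag{2}
$$

For $p\in q^{\rm in}$, the second equation can be rewritten as

$$
\dot w_p=a_{qp}(\sigma_{qp}-f_q)-\sum_{r>q}a_{rp}f_r. \tag{3}
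$$

By induction on $q$, we have $\sigma_{qp}\ge0$ whenever $p$ is empty. Hence $0\le f_q\le\|m\|$, and

$$
\|\dot x(t)\|\le\Delta\|x(t)\|\le\Delta e^{\Delta t}\|x(0)\|. \tag{4}
$$

A *policy* $\pi$ selects a place $\pi(q)\in q^{\rm in}$ for each $q$. The triangular system $f_q=\sigma_{q\pi(q)}$ has a unique solution $f=F^\pi(m)$, and $F^\pi$ is a linear map of norm $2^{O(n)}$. The *$\pi$-system* is the linear system (2) with $f=F^\pi(m)$. Its solutions also satisfy (3).

The policy $\pi$ *holds* on an open interval if $w_{\pi(q)}=0$ and $f_q=\sigma_{q\pi(q)}$ there for all $q$. A trajectory *has at most $N$ pieces* on $[0,T]$ if $[0,T]$ is a union of at most $N$ intervals, on the interior of each of which some policy holds.

## 3. Policies and well-posedness

### 3.1. Existence of trajectories

**Proposition 1.** *Every state is the initial value of a trajectory defined on $[0,\infty)$.*

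*Proof.* Let $\mathcal P_0$ be the set of initially empty places. Let $g(m)$ be the flow given by (1) when the minimum is taken over $q^{\rm in}\cap\mathcal P_0$. The map $g$ is Lipschitz, and it is nonnegative on the orthant. So $\dot m=C^+g(m)-\lambda$ has a unique solution from $m(0)$, and this solution stays nonnegative.

Order the formal series $\mathbb R[[t]]$ by the sign of their first nonzero coefficient. Then $g$ is defined on vectors of series, and $g(m)\bmod t^k$ depends only on $m\bmod t^k$. The differential equation therefore has a formal solution, computed one coefficient at a time. Let $\pi$ select places of $\mathcal P_0$ attaining the minima for this solution. The series solves a linear equation with constant coefficients, so it converges. The finitely many formal inequalities $\sigma_{q\pi(q)}\le\sigma_{qp}$ then hold for small $t\ge0$. Thus the series sums to $m(t)$, and $g(m(t))=F^\pi(m(t))$, for small $t\ge 0$.

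Define $w$ by (2), with $f=g(m)$. For $p\in\mathcal P_0$ we have $\dot w_p\ge0$: apply (3) to the last output transition of $p$, if there is one. For $p=\pi(q)$, (3) also gives $\dot w_p\le0$, so $\pi(q)$ stays empty. Places outside $\mathcal P_0$ stay nonempty for a while. Hence (1) holds for small $t$.

Finally, the set of states is closed. By (4), a trajectory on a bounded interval has a limit state at the right endpoint, from which it can be continued. A maximal trajectory is therefore global. ∎

### 3.2. The number of pieces

We first bound the rotation of the output of a linear system under a bounded feedback of that output.

**Lemma 2.** *Let $L\ge1$ and $0<\beta\le1$. Let $\xi:I\to\mathbb R^d$ be absolutely continuous on a compact interval of length at most $2^{-6d}L^{-2}$. Suppose that*

$$
\dot\xi=A\xi+e,\qquad h=H\xi,\qquad |e|\le L|h|\quad\text{almost everywhere},
$$

*where $A,H$ are constant matrices of norm at most $L$. Then $I$ can be cut at $O(d/\beta)$ points so that, on each resulting open interval, either $h\equiv0$, or $h$ has no zero and any two values of $h/|h|$ are at distance at most $\beta$.*

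*Proof.* Rescaling $h$ and time, we may take $L=1$. Write $e=E(t)h$, with $E$ measurable and $|E|\le1$.

*Reduction to a chain of equations.* Let $s^d+c_1s^{d-1}+\dots+c_d$ be the characteristic polynomial of $A$. Set $P_1=\mathrm{Id}$ and $P_{j+1}=P_jA+c_j\mathrm{Id}$. Then $P_{d+1}=0$ and $|c_j|,|P_j|\le2^d$. The vectors $\zeta_j=HP_j\xi$ satisfy $\zeta_1=h$ and

$$
\dot\zeta_j=\zeta_{j+1}+(HP_jE-c_j\mathrm{Id})\zeta_1 .
$$

In block form, $\dot\zeta=(Z+U(t))\zeta$. Here $Z$ has identity blocks just above the diagonal, $U$ is supported on the first block column, and $|U|\le d2^{d+1}$.

For a block lower triangular matrix $S$ with identity diagonal blocks, the matrix $R=ZS-SZ-SU$ is block lower triangular. Let $M$ be minus its block diagonal part. Then $\dot S=R+MS$ is a differential equation on the affine space of such matrices $S$. Start it at $S=\mathrm{Id}$.

As long as $|S|\le2$, we have $|R|,|M|\le\gamma:=4+d2^{d+2}$, and so $|\dot S|\le3\gamma$. Since $3\gamma\le2^{6d}$, the solution exists on all of $I$, and $\int_I|M|\le1/3$. The vector $y=S\zeta$ satisfies $\dot y=(Z+M)y$, that is,

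$$
y_1=h,\qquad \dot y_j=M_jy_j+y_{j+1},\qquad y_{d+1}=0 .
$$

Fix $t_0<\min I$ and $\epsilon>0$. Append to $y_j$ the coordinate $\epsilon(t-t_0)^{d-j}/(d-j)!$, and extend $M_j$ by zeros. The differential equations remain true, and now none of $y_1,\dots,y_d$ vanishes.

*Rolle inequality.* Let $u_j=y_j/|y_j|$, and let $\ell_j$ be the length of this curve. Then $\ell_d\le1/3$. For $j<d$, let $v$ be the component of $y_{j+1}/|y_j|$ orthogonal to $u_j$, so that $|\dot u_j-v|\le|M|$. The vector $v$ points along the great circle from $u_j$ to $u_{j+1}$. Hence the angle $\theta$ between these two vectors satisfies, almost everywhere,

$$
\dot\theta\le-|v|+|M|+|\dot u_{j+1}| .
$$

This includes the times when $u_{j+1}=\pm u_j$, since then $v=0$ and $\theta$ is extremal. As $0\le\theta<10/3$, integration gives $\ell_j\le\int_I|v|+1/3\le\ell_{j+1}+4$. Thus $\ell_1\le4d$.

As $\epsilon\to0$, the curve $u_1$ converges pointwise to the function $u$ equal to $(h/|h|,0)$ where $h\ne0$, and to $(0,1)$ where $h=0$. So $u$ has total variation at most $4d$. Cut $I$ wherever the accumulated variation reaches or passes a multiple of $\beta$. The two kinds of values of $u$ are at distance $\sqrt2>\beta$, which gives the conclusion. ∎

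**Theorem 3.** *Every trajectory has at most $2^{O(n\log n)}T$ pieces on $[0,T]$.*

*Proof.* Say that a family $B=(B_q)$ of nonempty sets $B_q\subset q^{\rm in}$ *suffices* on an open interval $J$ if, at all times in $J$, each minimum in (1) is attained at an empty place of $B_q$. We prove the following claim for intervals of length at most a suitable $\delta=2^{-O(n)}$.

*If $B$ suffices on $J$, then $J$ can be cut at $O(n^{3/2})$ points so that, on each resulting interval, either a policy holds or a family with smaller $\sum_q|B_q|$ suffices.*

The family $(q^{\rm in})$ always suffices, and $\sum_q|q^{\rm in}|\le\Delta n$. So the claim gives at most $O(n^{3/2})^{\Delta n}$ pieces on each interval of length $\delta$, which proves the theorem.

Choose $\pi(q)\in B_q$. Let $\sigma^\pi_{qp}$ be the value of $\sigma_{qp}$ when $f$ is replaced by $F^\pi(m)$. With $K=17\Delta^2$, define a linear function $h$ of $m$ by

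$$
h_{qp}=K^{-q}\big(\sigma^\pi_{qp}-F^\pi_q\big)\qquad(p\in B_q).
$$

We have $|\sigma_{qp}-\sigma_{qp}^\pi|\le\Delta\max_{r<q}|f_r-F^\pi_r|$, and $f_q=\sigma_{qp}$ for some $p\in B_q$. Induction on $q$ therefore gives, on $J$,

$$
|\sigma_{qp}-\sigma^\pi_{qp}|\le2\Delta K^{q-1}\|h\|,\qquad |f_q-F^\pi_q|\le2K^q\|h\|. \tag{5}
$$

So Lemma 2 applies to $\xi=m$, with $e=C^+(f-F^\pi(m))$ and $L=2^{O(n)}$. Take $\beta=(4\Delta)^{-1}(\Delta n)^{-1/2}$, and let $J'$ be one of the $O(n^{3/2})$ resulting intervals.

Suppose first that $h\equiv0$ on $J'$. By (5), $\sigma_{qp}=f_q$ for every $p\in B_q$. By (3), these $w_p$ are nonincreasing. At each time one of them vanishes, so one of them vanishes on all of $J'$. Hence a policy holds on $J'$.

Suppose now that $h$ has no zero on $J'$. Put $u=h/|h|$, fix $t_0\in J'$, and let $\alpha=\|u(t_0)\|\ge(\Delta n)^{-1/2}$. Choose $q$ such that $|u_{qp}(t_0)|=\alpha$ for some $p$. Since $u_{q\pi(q)}=0$ and $|B_q|\le\Delta$, we can split $B_q$ into two nonempty sets $G,G'$ with

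$$
u_{qp'}(t_0)-u_{qp}(t_0)\ge\alpha/\Delta\qquad(p\in G,\ p'\in G').
$$

Throughout $J'$, this difference is at least $\alpha/(2\Delta)$, and $\|u\|\le2\alpha$. By (5),

$$
\sigma_{qp'}-\sigma_{qp}\ge K^q|h|\,\alpha\Big(\frac1{2\Delta}-\frac{8\Delta}K\Big)>0 .
$$

Let $\phi=\min_{p\in G}w_p$. When $\phi>0$, the minimum defining $f_q$ is attained in $G'$, and (3) shows that all $w_p$ with $p\in G$ decrease. Hence $\phi$ is positive on an initial part of $J'$ and zero on the rest. On the first part we can replace $B_q$ by $G'$, and on the second by $G$. This proves the claim. ∎

### 3.3. Uniqueness and computation

A solution $x^*=(m^*,w^*)$ of the $\pi$-system, with flow $f^*=F^\pi(m^*)$, is *$\eta$-feasible* on an interval if, on that interval,

$$
w_p^*\ge-\eta,\qquad f_q^*\ge-\eta,\qquad w^*_{\pi(q)}\le\eta\qquad\text{for all }p,q. \tag{6}
$$

**Lemma 4.** *There are $\delta=2^{-O(n)}$ and $\Gamma=2^{O(n^3)}$ with the following property. Let $x$ be a trajectory and $x^*$ an $\eta$-feasible solution of a $\pi$-system, on a compact interval of length at most $\delta$. If $\|x-x^*\|\le\eta$ at the left endpoint, then $\|x-x^*\|\le\Gamma\eta$ on the whole interval.*

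*Proof.* Let the interval start at 0, take $\delta\le1$, and set

$$
E(t)=\sup_{[0,t]}\|x-x^*\|,\qquad D_q(t)=\int_0^t|f_q-f^*_q|,\qquad \Theta(t)=\sum_p\int_0^t\mathbf 1_{\{w_p=0\}}(-\dot w_p^*)^+ .
$$

By (1), we have

$$
S_q(t):=\int_0^t\max_{p\in q^{\rm in}}|\sigma_{qp}-\sigma^*_{qp}|\le\delta E(t)+\Delta^2\max_{r<q}D_r(t).
$$

At each time, $f_q=\sigma_{qp}$ for some $p$ with $w_p=0$. Identity (3) for $x^*$ gives $f_q^*-\sigma^*_{qp}\le(-\dot w_p^*)^++\Delta\eta$. Hence

$$
\int_0^t(f_q^*-f_q)^+\le\Theta+\Delta\eta+S_q .
$$

Now take $p=\pi(q)$, so that $f_q^*=\sigma^*_{qp}$ and $w_p(0)\le2\eta$. Identity (3) for $x$ gives $a_{qp}(f_q-\sigma_{qp})\le-\dot w_p$. Hence

$$
\int_0^t(f_q-f_q^*)\le2\eta+S_q .
$$

Since $|s|=s+2(-s)^+$, we obtain $D_q\le3S_q+2\Theta+(2\Delta+2)\eta$. By (2), we also have $E\le\eta+\delta E+\Delta\max_qD_q$. Induction on $q$ now yields $E\le\kappa(\eta+\Theta+\delta E)$, where $1\le\kappa=2^{O(n)}$ does not depend on $\delta$. For $\delta\le1/(2\kappa)$, this gives

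$$
E(t)\le2\kappa\,(\eta+\Theta(t)). \tag{7}
$$

It remains to bound $\Theta$. Apply Lemma 2 to $\xi=m^*$, with $e=0$, $h=\dot w_p^*$ and $\beta=1$, decreasing $\delta$ if necessary. It shows that each $w_p^*$ has $O(n)$ intervals of monotonicity. So $\Theta$ is a sum of $\nu=O(n^2)$ terms, each attached to a place $p$ and to a closed interval on which $w_p^*$ is nonincreasing.

Discard the terms for which $w_p$ has no zero on the interval. For the $i$-th remaining term, let $s_i$ be the first such zero, and number the terms so that $s_1\le s_2\le\cdots$. The $i$-th term vanishes up to time $s_i$. By (7), its final value $\Theta_i$ satisfies

$$
\Theta_i\le w_p^*(s_i)+\eta\le E(s_i)+\eta\le3\kappa\Big(\eta+\sum_{j<i}\Theta_j\Big).
$$

Therefore $\eta+\Theta\le(1+3\kappa)^\nu\eta$, and (7) completes the proof. ∎

**Theorem 5.**

1. *Every state is the initial value of a unique trajectory. Any two trajectories satisfy*
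$$
\|x(t)-\tilde x(t)\|\le\exp\big(2^{O(n\log n)}T\big)\,\|x(0)-\tilde x(0)\|\qquad(0\le t\le T).
$$
2. *Given a net, a state $x(0)$, a horizon $T$ and an accuracy $\varepsilon\in(0,1]$, all rational and of total bit size $s$, one can compute $x(T)$ within $\varepsilon$ in time $2^{s^{O(1)}}$.*

*Proof.* Take $\delta$ in Lemma 4 to be a power of 2. By Theorem 3, we can cut $[0,T]$ at times $0=t_0<t_1<\cdots$ into at most $N=2^{O(n\log n)}T$ intervals of length at most $\delta/2$, on each of which a policy holds for $x$. On each of them, $x$ is a $0$-feasible solution of a $\pi$-system. Applying Lemma 4 successively to $\tilde x$ gives the factor $\Gamma^N$. Together with Proposition 1, this proves the first statement.

The algorithm does not locate the times $t_j$. At each step, it follows the policy that remains almost feasible for the longest time.

We may assume that $\Gamma\ge2$, and that two solutions of one $\pi$-system at initial distance $\eta$ stay within $\Gamma\eta$ of each other for a time $\delta$, as do their flows. Set $\eta_i=\varepsilon(4\Gamma^2)^{i-N}$. Use a time grid whose step $\omega\le\delta/2$ is a power of 2. Choose $\omega$ so small that, for a time $\delta$, every solution of a $\pi$-system started within distance 1 of $x([0,T])$ varies by at most $\eta_0$ per grid step, as does its flow. By (4), we can take $\log(1/\omega)\le2^{s^{O(1)}}$.

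Suppose that we know a grid time $s_i<T$ and a rational vector $x_i$ with $\|x_i-x(s_i)\|\le\eta_i$. Initially, $s_0=0$ and $x_0=x(0)$. For each policy $\pi$, let $x^\pi$ solve the $\pi$-system with $x^\pi(s_i)=x_i$. Approximate $x^\pi$ and its flow within $\eta_i$ on $[s_i,s_i+\delta]$ by Taylor polynomials. Say that $\pi$ *passes at $t$* if these polynomials satisfy (6) on $[s_i,t]$ with $\eta=2\Gamma\eta_i$. Let $s_{i+1}$ be the largest grid time $t\le\min(s_i+\delta,T)$ at which some policy passes. It can be found by bisection.

If $t_j\le s_i<t_{j+1}$, the policy that holds on $(t_j,t_{j+1})$ has an $x^\pi$ that is $(\Gamma+1)\eta_i$-feasible up to the first grid time $t\ge t_{j+1}$. That policy passes at $t$, so $s_{i+1}\ge t_{j+1}$. The algorithm therefore reaches $T$ in at most $N$ steps.

For any policy that passes at $s_{i+1}$, the solution $x^\pi$ is $3\Gamma\eta_i$-feasible on $[s_i,s_{i+1}]$. Lemma 4 bounds its error by $3\Gamma^2\eta_i$. Evaluating the polynomial and rounding within $\eta_i$ gives $x_{i+1}$, with error at most $(3\Gamma^2+2)\eta_i\le\eta_{i+1}$.

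There are at most $\Delta^n$ policies. All degrees and bit sizes are at most $2^{s^{O(1)}}$. Finally, Sturm's method decides the nonnegativity of a rational polynomial on an interval in polynomial time. This gives the stated running time. ∎

## 4. Nets with at most one priority place upstream of each transition

Under (R2), the trajectory can be computed without following the policies. Restriction (R1) is not needed for this.

**Theorem 6.** *Assume (R2). Then any two trajectories satisfy $\|x(T)-\tilde x(T)\|\le e^{O(T)}\|x(0)-\tilde x(0)\|$. For rational data, $x(T)$ can be computed within $\varepsilon$ in time polynomial in the bit size of the input, $e^T$ and $(1+\|x(0)\|)/\varepsilon$.*

*Proof.* Put $y(t)=w(0)+\int_0^t\lambda$, $z(t)=\int_0^tf$ and $M^0=m(0)+w(0)$. Then

$$
w=y-C^-z,\qquad m=M^0+C^+z-y. \tag{8}
$$

Let $Y_q$ be the minimum of $y_p/a_{qp}$ over the upstream places of $q$ that are not priority places, with $Y_q=+\infty$ if there is none. We have $z_q\le Y_q$, with equality exactly when one of these places is empty. In particular, $z_q=Y_q$ if $q$ has no priority place upstream.

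Consider a priority place $p$ with output transitions $q_1<\dots<q_k$, and write $a_i=a_{q_ip}$. For $0\le j\le k$, set

$$
V_j=\min\Big(y_p,\sum_{i\le j}a_iY_{q_i}\Big),\qquad L_j=\sum_{i>j}a_iz_{q_i}.
$$

By (R2), either $p$ is empty or $z_{q_i}=Y_{q_i}$ for every $i$. In both cases $L_0=V_k$. Since $\sum_{i\le j}a_iz_{q_i}\le V_j$, it follows that $L_j\ge V_k-V_j\ge0$.

When $L_j>V_k-V_j$, some $i\le j$ has $z_{q_i}<Y_{q_i}$. Then $p$ is the only empty place upstream of $q_i$. So $q_i$ takes all the remaining flow of $p$, and $\dot L_j=0$. As $L_j$ is nondecreasing and $L_j(0)=0$, we conclude that

$$
L_j(t)=\sup_{s\le t}\,(V_k-V_j)(s),\qquad z_{q_j}=(L_{j-1}-L_j)/a_j .
$$

These formulas express $z$ as $\Phi(y)$. The operator $\Phi$ is defined for all locally bounded $y$, is causal, and is $4\Delta$-Lipschitz for the uniform norm on each interval $[0,t]$. By (8),

$$
\dot y_p=\big(M^0+C^+\Phi(y)-y\big)_p/\tau_p ,
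$$

and the right-hand side is $(4\Delta^2+1)$-Lipschitz in $y$ in the same sense. Gronwall's lemma and (8) give the first statement.

Apply Euler's method to this equation with step $\omega$, using a step function in place of $y$ and rounding each new value within $\omega^2$. A step takes polynomial time, because it only updates minima, sums and running maxima. By (4) and Gronwall's lemma, the errors on $y$ and $x$ are at most $e^{O(T)}(1+\|x(0)\|)\,\omega$. This proves the second statement. ∎

On the other hand, a method that enumerates the pieces needs exponential time even under (R1) and (R2).

**Proposition 7.** *For every $k\ge1$, there is an acyclic net of size $O(k)$, with unit valuations and holding times and with one output transition per place, that has a trajectory with more than $2^k$ pieces on $[0,1]$.*

*Proof.* In such a net, choose constants $c_p$ and define, along the acyclic order,

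$$
v_p(t)=c_p+\int_0^t\sum_{q\in p^{\rm in}}v_q,\qquad v_q=\max_{p\in q^{\rm in}}v_p .
$$

Assume that $c_p\ge\sum_{q\in p^{\rm in}}v_q(0)$ for every $p$. With $q$ the output transition of $p$, set

$$
m_p=e^{-t}(v_p-\dot v_p),\qquad w_p=e^{-t}(v_q-v_p),\qquad f_q=e^{-t}(v_q-\dot v_q).
$$

Differentiation gives (2). Almost everywhere, $\dot v_q=\dot v_p$ for every $p$ attaining the maximum, which gives (1). Nonnegativity of $m$ follows along the acyclic order from $m(0)\ge0$. So $(m,w)$ is a trajectory.

Let $(\theta_i)_{i=1}^8=(0,1,2,4,7,9,10,11)$ and $(e_i)_{i=1}^8=(1,-1,-1,1,1,-1,-1,1)$. Then $\sum e_i=\sum e_i\theta_i=0$. The function $g(s)=\sum_ie_i(s-\theta_i)^+$ vanishes outside $(0,11)$, has integral zero, and satisfies $g(11-s)=g(s)$. Its primitive $\psi(s)=\int_0^sg$ lies in $(1/2,3/2)$ exactly on $(1,2)\cup(4,5)$. On these two intervals, $\psi$ has slopes $1$ and $-1$.

The net has levels $j=0,\dots,k$. Level $j$ has eight transitions $q_{ji}$, each with two upstream places $p_{ji}$ and $p'_{ji}$. For $j\ge1$, the places $p_{ji}$ are fed by the four transitions $q_{j-1,l}$ with $e_l=1$, and the places $p'_{ji}$ by the other four. The places $p'_{0i}$ have no input. The places $p_{0i}$ are fed by one extra transition, whose only upstream place has no input and has constant $1$.

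Give $p_{ji}$ a sufficiently large constant $c_j$, and give $p'_{ji}$ the constant $c_j+\alpha_j+\beta_j\theta_i$, where $\alpha_j\ge0$ and $\beta_j>0$ are chosen below. Then

$$
v_{p_{ji}}-v_{p'_{ji}}=\beta_j(R_j-\theta_i),\qquad R_j=(D_j-\alpha_j)/\beta_j,
$$

where

$$
D_0(t)=t,\qquad D_{j+1}(t)=\int_0^t\sum_ie_iv_{q_{ji}}=\beta_j\int_0^tg(R_j).
$$

We arrange that $\{t\in[0,1]:0<R_j(t)<11\}$ consists of $2^j$ open intervals of equal length, each mapped affinely onto $(0,11)$ by $R_j$. For $j=0$, take $\alpha_0=0$ and $\beta_0=1/11$. Suppose that the property holds at level $j$, with intervals of length $11\gamma$. On the interval starting at $t_0$, we have $D_{j+1}(t)=\beta_j\gamma\,\psi((t-t_0)/\gamma)$, and $D_{j+1}$ vanishes on the rest of $[0,1]$ outside these intervals. So the property holds at level $j+1$ with $\alpha_{j+1}=\beta_j\gamma/2$ and $\beta_{j+1}=\beta_j\gamma/11$.

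Thus $R_k$ crosses $\theta_2=1$ exactly $2^k$ times on $[0,1]$. At each crossing, the empty upstream place of $q_{k2}$ changes. ∎

## 5. Nets with two priority places upstream of a transition

We now build nets that perform exponentially many steps of a computation before time 4. The processing flows of the places that carry the computation are constant, so all the work is done by the routing rule. Boolean values are represented by flows, and real values by quantities of waiting tokens.

### 5.1. Constant processing flows

A *core* is a set of places and ordered transitions, with arcs from places to transitions only, and with a constant flow $\lambda_p\in\{1,2\}$ for each place. Each place has an output transition. The core evolves by (1) and $\dot w=\lambda-C^-f$.

To realize a core as a net, add for each of its places $p$ three places $s_p,s'_p,\bar p$ and two transitions,

$$
s_p+\bar p\longrightarrow s'_p+p,\qquad s'_p\longrightarrow s_p .
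$$

Let every core transition $q$ put $a_{qp}$ tokens in $\bar p$. All holding times are 1. Initially, $m$ equals $\lambda_p$ in $p,s_p,s'_p$ and $0$ in $\bar p$, while $w$ equals $0$ in $s_p,s'_p$ and $9$ in $\bar p$.

On $[0,4]$, both new transitions have flow $\lambda_p$, since $w_{\bar p}(t)\ge9-2t>0$. So $m_p$ remains equal to $\lambda_p$, and the net reproduces the core on this interval.

This net has no self-loop. The total markings of $\{p,\bar p\}$ and of $\{s_p,s'_p\}$ are invariant, so it is bounded. It is strongly connected if the core is connected. We can always assume this, by keeping only the component of the place that we observe.

### 5.2. Signals and registers

We build a core by appending transitions in decreasing order of priority. Unless stated otherwise, flows $\lambda_p$ and valuations equal 1. At any stage, the *residual* of $p$ is $\lambda_p-\sum_qa_{qp}f_q$, where the sum is over the transitions appended so far. By (1), appending a transition does not change the earlier flows as functions of $w$.

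Most places are *wires*. They start empty, and we evaluate all flows at states in which they are empty. A *signal* is a residual with values in $\{0,1\}$, carried by a wire that has at most two output transitions so far. It is *fresh* if the wire has at most one.

During the construction, a wire receives a third output transition only if this makes its residual zero. At the end, every wire with at most two output transitions receives one more, having no other upstream place. All wires then have final residual zero, so they do remain empty. By Theorem 5, the trajectories that we exhibit are the only ones.

**Lemma 8.** *Given signals on distinct wires and a Boolean circuit of size $S$ with these inputs, we can append $O(S)$ nodes so that the outputs of the circuit are fresh signals on distinct wires. This can be done with at most two upstream places per transition and valuations in $\{1,2\}$. It can also be done with at most three upstream places per transition and unit valuations.*

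*Proof.* A new wire carries the constant 1. We need three further operations.

*Negation.* Append a transition drawing on the wire of a signal $s$ and on a new wire. Its flow is $s$. It leaves $0$ on the first wire and the fresh signal $1-s$ on the second. Negating twice makes any signal fresh, so we assume that the inputs of all other operations are fresh.

*Difference.* A transition drawing on the wires of $s$ and $s'$ has flow $\min(s,s')$. It leaves $s\wedge\neg s'$ on the first wire.

*Copy.* Take a new wire $p$ with $\lambda_p=2$. Append a transition drawing on the wire of $s$ with valuation 1 and on $p$ with valuation 2. Its flow is $s$, and it leaves $2(1-s)$ on $p$. Append a second transition drawing on $p$ and on a new wire $p'$. Its flow is $1-s$, and it leaves $1-s$ on $p$ and $s$ on $p'$. Negating the former gives two copies of $s$.

In the variant with unit valuations, copy $s$ by a single transition drawing on its wire and on two new wires, and negate the two results. ∎

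A *register* is a place $r$ that may be nonempty. It has a *speed* $v\in\{1,2\}$, a *read signal* $e$ and a *write signal* $g$.

**Lemma 9.** *A register can be built from $O(1)$ nodes, with three output transitions at $r$, so that:*

1. *once $e$ is available, the signal $\mathrm{out}_r=e\wedge[w_r>0]$ is available;*
2. *$g$ can be supplied at any later stage, so it may depend on the outputs of all registers;*
3. *whenever $e$ and $g$ are not both 1, we have $\dot w_r=g-v\cdot\mathrm{out}_r$.*

*Proof.* Make several fresh copies of $e$. Append a transition drawing on $r$ and on the first copy. Its flow is $e$, whether or not $r$ is empty.

Append a second transition drawing on $r$ and on the second copy. Its flow is $e$ if $w_r>0$, and $\min(e,1-e)=0$ otherwise. It leaves the signal $e\wedge[w_r=0]$ on that wire. The difference between a third copy of $e$ and this signal is $\mathrm{out}_r$.

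Later, append a third transition drawing on $r$ and on a fresh signal $b$. Its flow is $b$ if $w_r>0$, and $\min(b,1-e)$ otherwise. Thus

$$
\dot w_r=\begin{cases}1-2e-b&\text{if }w_r>0,\\(1-e)(1-b)&\text{if }w_r=0.\end{cases}
$$

Take $b=\neg g\wedge\neg e$ for speed 1, and $b=\neg g$ for speed 2. ∎

The second property allows information to pass from transitions of low priority back to transitions of high priority, without going through a holding time.

### 5.3. An exponentially fast clock

For $P\ge2d$, let $\langle s,d,P,M\rangle$ denote the indicator function of

$$
\bigcup_{0\le i<M}[s+iP,\ s+iP+d).
$$

This is a train of $M$ *pulses* of length $d$ and period $P$.

**Lemma 10.** *Let $k\ge1$, let $\ell\ge2$ be a power of 2, and put $P=2^{1-k}$ and $d=P/\ell$. There is a core of size $O(k+\ell)$, with $w(0)\in\{0,1\}^{\mathcal P}$, that provides the signals*

$$
\varphi_j=\langle 2-2d+jd,\ d,\ P,\ 2^k\rangle\qquad(0\le j<\ell).
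$$

*Their pulses partition the interval $[2-2d,4-2d)$.*

*Proof.* Suppose that $c=\langle s,d',P',M\rangle$ is available. Take an initially empty register with write signal $c$ and read signal $\neg c$. It receives $d'$ tokens during each pulse and releases them before the next one. Its output is

$$
\langle s+d',d',P',M\rangle\ \text{ at speed 1},\qquad\langle s+d',d'/2,P',M\rangle\ \text{ at speed 2}.
$$

Call these operations *shifting* and *halving*.

A register of speed 1 with $e=1$, $g=0$ and one initial waiting token outputs $c_0=\langle0,1,2,1\rangle$. Suppose that we have

$$
c_i=\langle2-2^{1-i},\ 2^{-i},\ 2^{1-i},\ 2^i\rangle .
$$

Halve $c_i$, and take the disjunction of the result with a copy of that result shifted twice. This gives $c_{i+1}$, using $O(1)$ additional nodes.

Halving $c_k$ a further $\log_2\ell-1$ times gives $\varphi_0$. Successive shifts give $\varphi_1,\dots,\varphi_{\ell-1}$. ∎

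### 5.4. Iterating a piecewise affine map

An *arithmetic circuit* is a circuit on values in $[0,1]$, with constants $0,1$ and gates

$$
(\alpha,\beta)\longmapsto(\alpha-\beta)^+/v,\qquad v\in\{1,2\}.
$$

Such circuits compute $\alpha$, $\alpha/2$ and $1-\alpha$. They also compute

$$
\min(\alpha,\beta)=\big(\alpha-(\alpha-\beta)^+\big)^+,\qquad \min(\alpha+\beta,1)=1-\big((1-\alpha)-\beta\big)^+,
$$

and therefore $\max(\alpha,\beta)$.

**Proposition 11.** *Let $G:[0,1]^h\to[0,1]^h$ be computed by an arithmetic circuit of size $S$, and let $k\ge1$. In time polynomial in $k$ and $S$, we can build a core of size $O(k)+S^{O(1)}$, with a place $o$, having the following property. For every $X\in[0,1]^h$ there is an initial condition $w^X$ for which*

$$
w_o(4)=2^{1-k}\sum_{i=0}^{2^k-1}\big(G^i(X)\big)_1 . \tag{9}
$$

*Moreover, $w^0$ has entries in $\{0,1\}$ and is computed together with the core, and $\|w^X-w^0\|\le\|X\|$.*

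*Proof.* Insert identity gates so that the circuit has layers $0,\dots,\ell$, where $\ell\ge2$ is a power of 2, and so that every gate takes its arguments among the constants and the preceding layer. Layer 0 consists of the inputs and layer $\ell$ of the outputs. Add a chain of identity gates carrying the first input through layers $1,\dots,\ell-1$. Then identify layer $\ell$ with layer 0.

Build the clock of Lemma 10. Give each gate a register $r$ whose speed is the divisor $v$ of that gate, and call $w_r/(vd)$ its *value*. The registers of layer $j$, for $0\le j<\ell$, have read signal $\varphi_j$. Construct the outputs of all these registers.

Next, consider a gate $(\alpha-\beta)^+/v$ of layer $j+1$. Give its register the write signal $\mathrm{out}_\alpha\wedge\neg\mathrm{out}_\beta$. Here $\mathrm{out}_\alpha$ and $\mathrm{out}_\beta$ are the outputs of the registers of the arguments, with $\varphi_j$ standing for the constant 1 and the zero signal for the constant 0. This register is written only during $\varphi_j$ and read only during $\varphi_{(j+1)\bmod\ell}$, so Lemma 9 applies at all times.

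Initially, the registers of layer 0 have values $X$, and those of the other layers are empty. Since $vd\le1$, we have $\|w^X-w^0\|\le\|X\|$.

Suppose that, at the start of a pulse of $\varphi_j$, layer $j$ holds values in $[0,1]$ and all other layers are empty. A register of value $\alpha$ outputs 1 for exactly the first $\alpha d$ time units of the pulse, and is empty afterwards. So the register of a gate $(\alpha-\beta)^+/v$ receives $(\alpha-\beta)^+d$ tokens, and its value becomes $(\alpha-\beta)^+/v$. At the end of the pulse, layer $j+1$ holds the correct values and all other layers are empty. By induction, layer 0 holds $G^i(X)$ at the start of period $i$, for $0\le i<2^k$.

Let $s$ be the disjunction of the outputs of the $\ell$ registers carrying the first input, one in each layer. During period $i$, it equals 1 for a total time $\ell d\,(G^i(X))_1=2^{1-k}(G^i(X))_1$.

Finally, add an initially empty place $o$, and a transition drawing on $o$ and on a fresh copy of $\neg s$. Its flow is $1-s$, so $\dot w_o=s$. This proves (9). ∎

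### 5.5. The lower bounds

Let $\mathcal C$ be the class of strongly connected nets without self-loops such that:

- every transition preserves the total number of tokens;
- all holding times equal 1, and all valuations are 1 or 2;
- every place has at most three output transitions;
- every transition has at most two upstream places;
- all row and column sums of $C^-$ and $C^+$ are at most 4.

The nets obtained from Proposition 11 through Section 5.1 belong to $\mathcal C$.

**Theorem 12.**

1. *Given a net in $\mathcal C$, an initial state with entries in $\{0,\dots,9\}$ and a place $o$, it is EXPTIME-hard to distinguish $w_o(4)=0$ from $w_o(4)\ge1$.*
2. *For every $k\ge1$, there is a net in $\mathcal C$ of size $O(k)$ with two trajectories, both with initial entries at most 9, such that*
$$
\|x(0)-\tilde x(0)\|\le2^{-2^{k-1}},\qquad\|x(4)-\tilde x(4)\|\ge1 .
$$

*Both statements also hold with unit valuations, if three upstream places per transition are allowed.*

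*Proof.* For the first statement, take a language in EXPTIME. It is decided in exponential time by a deterministic machine with two binary stacks. Given an input word, add control states that first push this word, so that the machine starts with empty stacks. Make the accepting and rejecting states absorbing. Choose $k$, polynomial in the length of the word, so that the machine halts within $2^{k-1}$ steps.

Encode the control state by bits. Let the initial state be encoded by zeros, and let the first bit equal 1 exactly in the accepting state. Following [SS95], encode a stack $b_1\dots b_j$, with top symbol $b_1$, by

$$
\alpha=\sum_{i=1}^j(2b_i+1)4^{-i}.
$$

Thus $\alpha=0$ for the empty stack, $\alpha\in[1/4,1/2)$ if $b_1=0$, and $\alpha\in[3/4,1)$ if $b_1=1$. With $\operatorname{sat}(s)=\min(s^+,1)$, the stack operations are as follows.

| Operation | Formula |
|---|---|
| test whether the stack is nonempty | $\operatorname{sat}(4\alpha)$ |
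| read the top symbol | $\operatorname{sat}(4(\alpha-1/2))$ |
| pop, when the top symbol is $b$ | $\operatorname{sat}(4(\alpha-(2b+1)/4))$ |
| push $b$ | $\operatorname{sat}(\alpha/4+(2b+1)/4)$ |

Each formula is computed by an arithmetic circuit of constant size. Boolean operations are computed by $\min$, $\max$ and $1-\alpha$. A value $\alpha_i$ is selected from a list by $\max_i\min(\chi_i,\alpha_i)$, where exactly one of the bits $\chi_i$ equals 1. So one step of the machine is computed by an arithmetic circuit $G$ of polynomial size, and the initial configuration is $X=0$.

Apply Proposition 11. If the word is rejected, every term of (9) is zero. If it is accepted, all terms with $i\ge2^{k-1}$ equal 1, and so $w_o(4)\ge1$. This is a polynomial-time reduction.

For the second statement, apply Proposition 11 to $G(X)=\min(2X,1)$. For $X=0$, we get $w_o(4)=0$. For $X=2^{-2^{k-1}}$, we have $G^i(X)=1$ for all $i\ge2^{k-1}$, and so $w_o(4)\ge1$.

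The valuation 2 occurs only in the copy operation and in the corresponding arcs to the places $\bar p$. The last assertion therefore follows from the second variant of Lemma 8. ∎

**Corollary 13.** *Under the standing assumption, consider the problem of computing $x(4)$ within $1/3$, given a net with rational data and an integer initial state written in unary. It is solvable in exponential time. It is solvable in polynomial time if every transition has at most one priority place upstream. If two are allowed, it is EXPTIME-hard and has no polynomial-time algorithm.*

*Proof.* Combine Theorems 5, 6 and 12. The last assertion follows from the time hierarchy theorem, which gives $\mathrm P\ne\mathrm{EXPTIME}$. ∎

*Remark 14.* In the discrete dynamics, a net of $\mathcal C$ fires only at integer times. Its evolution up to time 4 is obtained by at most five passes through the list of transitions. For these nets, passing to the continuous model turns a polynomial-time problem into an EXPTIME-hard one.

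## 6. Conclusion

The continuous dynamics of [ABG17] is well posed and free of Zeno behavior for all compatible priority rules. For bounded weighted degrees and holding times at least 1, its approximation over a fixed horizon is polynomial under (R2), with any number of priority levels. It becomes EXPTIME-hard with three priority levels and two priority places upstream of a transition.

Our construction leaves two classes open: nets satisfying (R1) but not (R2), and nets with unit valuations and at most two priority places upstream of each transition. It also remains to close the gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ for the number of policy changes.
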